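\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sxx}{\Sigma_{x,x}}
\newcommand{\Sxy}{\Sigma_{x,y}}
\newcommand{\Sxz}{\Sigma_{x,z}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{From Linear to Complete Concept Removal\\ with Exact Covariance Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPLINCE is the least distorting linear map that decorrelates an embedding from a concept and keeps its covariance with a task label. It needs the two cross-covariances to span subspaces that meet only in zero, and it protects only against linear probes. We strengthen this result in three ways. We replace its assumption by a weaker one that is necessary and sufficient. We solve its optimization problem in closed form over all nonlinear and randomized maps. Most importantly, we prove that under the same weaker assumption the output can be made \emph{statistically independent} of a categorical concept, with the task covariance still exact and no labels at inference time. The distortion of this eraser obeys a closed-form bound that is attained in the worst case. The key step is a lifting theorem: every linearly guarded representation becomes independent of the concept after adding suitable mean-zero noise, and its covariance matrix grows by a factor of at most $L$, the maximal leverage of the concept posterior. This factor is optimal and does not depend on the embedding dimension.
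\end{abstract}

\section{Introduction}

Concept removal edits the embeddings of a neural network so that an attribute, such as gender, can no longer be read from them. The best understood methods are linear. LEACE \citep{belrose} is the least distorting affine map that defeats all linear probes. SPLINCE \citep{holstege} is the least distorting one that also leaves the covariance with a task label unchanged. Both work without a model of the data, and neither needs labels when it is applied.

Linearity has two costs. First, when task and concept are encoded along nearly the same direction, a linear map can separate them only by a large amplification, and when the directions coincide it cannot separate them at all. Second, a nonlinear probe may still recover the concept. In Section~\ref{sec:ex1} we give a two-dimensional distribution on which SPLINCE has arbitrarily large distortion while its output reveals the concept without error.

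In this paper we remove both restrictions. We determine exactly when any transformation can meet the two SPLINCE constraints, and we find the unique least distorting one. We then show that whenever these constraints can be met, they can be met by a transformation whose output is independent of a categorical concept. The cost of this upgrade is controlled by one number $L$, which equals $2$ for a balanced binary concept that can be read from the embedding.

The difficult case is that of an embedding which carries only partial information about a concept with several classes. The eraser then cannot treat the classes separately. We reduce the problem to showing that a point of a polytope is the mean of a distribution with large covariance in all directions at once. We prove this, with the sharp constant, by a maximum principle for Lewis weights.

\section{Related work}

\textbf{Linear concept removal}: linear guardedness is equivalent to zero covariance with the concept \citep{belrose}. LEACE and SPLINCE minimize distortion under this constraint. Later work changes the constraint and keeps the map affine: \citet{gaintseva} prescribe other cross-covariances in order to steer a model, and \citet{he} impose guardedness within each task class. \citet{samanta} observe that a linear edit must amplify strongly to separate nearly collinear features. \citet{belrose} also give an oracle eraser that uses the concept label. Our Theorem~\ref{thm:main}(ii) adapts their Hilbert space argument, and a similar projection appears in mean-parity regression \citep{wei}.

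\textbf{Complete concept removal}: exact independence has mostly been obtained when the concept is observed or is a function of the embedding. This covers Wasserstein barycenters for fair regression \citep{chzhen,legouic} and the optimal erasure functions of \citet{chowdhury} and \citet{saillenfest}. The guarantees of \citet{simai} assume that the embedding is an injective function of the concept and an independent latent factor. \citet{divol} characterize the optimal fair scalar predictor for an unobserved binary concept by optimal transport, and \citet{lince} study relaxations. We allow vector outputs, any number of classes, and an arbitrary joint distribution, and we keep the task covariance exact.

\textbf{Perfect privacy}: for finite alphabets, \citet{calmon} and \citet{rassouli} determine when a useful signal independent of a private variable exists. We use their description of such signals by posteriors in a polytope, and Theorem~\ref{thm:main}(i) is a relative of their criteria. \citet{zhao} bound from above the task variance that an invariant representation can explain. We supply a sharp lower bound. Privatizing by unbiased randomization is an idea from randomized response and local privacy \citep{warner,duchi}.

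\textbf{Lewis weights and rounding}: our proof uses $\ell_1$ Lewis weights \citep{lewis,cohen} and differentiates them in the manner of \citet{lee}. Moving randomly inside a polytope with an adaptively chosen covariance is an idea from balanced sampling and iterated rounding \citep{deville,bansal}. The goal there is small variance, whereas we need large variance. To our knowledge, the resulting inequality (Lemma~\ref{lem:polytope}) and the lifting theorem are new.

\section{Theory}

Let $x\in\R^d$ be an embedding, $z$ a concept and $y$ a task label. All three are random vectors with finite second moments, and $\E[x]=0$. We write $\Sxy=\Cov(x,y)$ and so on, $A^+$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean norm, and $A\preceq B$ if $B-A$ is positive semidefinite (p.s.d.).

An \emph{eraser} is a square-integrable random vector $r=F(x,\omega)$, where $F$ is measurable and the seed $\omega$ is independent of $(x,y,z)$. It sees no labels. We call it
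\begin{itemize}
\item \emph{covariance preserving} if $\Cov(r,y)=\Sxy$;
\item \emph{linearly guarded} if $\Cov(r,z)=0$;
\item \emph{fully guarded} if $\E[z\mid r]=\E[z]$.
\end{itemize}
Full guardedness implies linear guardedness. For a binary or one-hot concept it means that $r$ and $z$ are independent. For a continuous concept it means that no function of $r$ predicts $z$ better than a constant under squared loss. The \emph{distortion} of an $\R^d$-valued eraser is the matrix
\[
D(r)=\E\big[(r-x)(r-x)^\T\big].
\]
Since $\E\|r-x\|_M^2=\tr(MD(r))$, an inequality between distortion matrices holds for every p.s.d.\ metric $M$ at once.

Theorem 1 of \citet{holstege} assumes, in an equivalent whitened form, that
\begin{equation}\label{eq:old}
\colsp(\Sxz)\cap\colsp(\Sxy)=\{0\}.
\end{equation}
It gives an oblique projection $P_{\mathrm{SPLINCE}}$ that minimizes $\tr(MD(r))$ over the \emph{linear} erasers $r=Px$ that are linearly guarded and covariance preserving.

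\subsection{Guardedness and covariance preservation beyond linear maps}

An eraser interacts with the labels only through
\[
\zeta=\E[z\mid x]-\E[z],\qquad \eta=\E[y\mid x]-\E[y].
\]
Let $\phi=(1,\phi_2,\dots,\phi_k)^\T$ be an $L^2$-orthonormal basis of the span of the constant $1$ and the coordinates of $\zeta$. Let $\Pi f=\E[f\phi^\T]\phi$ be the projection onto this span, and put
\[
x_\perp=x-\Pi x,\qquad \eta_\perp=\eta-\Pi\eta,\qquad V=\Var(\eta_\perp).
\]
The \emph{leverage} of the concept is
\[
L=\esssup\|\phi\|^2=1+\esssup\ \zeta^\T\Var(\zeta)^+\zeta .
\]
It is finite for every bounded concept, hence for every categorical one. If a categorical concept is a function of $x$, then $L=1/\pi_{\min}$, where $\pi_{\min}$ is the smallest class proportion. If the concept is binary and balanced, and $x$ explains a fraction $\rho^2>0$ of its variance, then $L\le 1+1/\rho^2$.

For $t\ge1$ define
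\begin{align}
B_t&=\Sxy-\tfrac1t\Cov(x_\perp,y),\nonumber\\
g_t&=\tfrac1t\,x_\perp+B_tV^+\eta_\perp,\label{eq:gt}\\
D_t&=\Sxx-\tfrac1t\Var(x_\perp)+t\,B_tV^+B_t^\T.\label{eq:Dt}
\end{align}
Our main result says that $t=1$ describes linear guardedness and $t=L$ describes full guardedness.

\begin{theorem}\label{thm:main}
Let $x,y,z$ have finite second moments, with $\E[x]=0$.
\begin{enumerate}
\item[(i)] A linearly guarded, covariance preserving eraser exists if and only if a fully guarded, covariance preserving eraser exists, and both exist if and only if
\begin{equation}\label{eq:new}
\ker V\subseteq\ker\Sxy .
\end{equation}
Condition \eqref{eq:old} implies \eqref{eq:new}.
\end{enumerate}
Assume from now on that \eqref{eq:new} holds.
\begin{enumerate}
\item[(ii)] The map $g_1$ is linearly guarded and covariance preserving. Every eraser $r$ with these two properties satisfies
\[
D(r)=D_1+\E\big[(r-g_1)(r-g_1)^\T\big].
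\]
In particular, $g_1$ is the unique least distorting such eraser.
\item[(iii)] If $L<\infty$, there is a fully guarded, covariance preserving eraser $r^\star$ with $\E[r^\star\mid x]=g_L$ and
\[
D_1\preceq D(r^\star)\preceq D_L .
\]
\item[(iv)] Suppose that the law of $x$ has no atoms. For every fully guarded, covariance preserving eraser $r$ and every $\varepsilon>0$, some deterministic function of $x$ is fully guarded, is covariance preserving, and has distortion at most $D(r)+\varepsilon I$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Both bounds in (iii) are sharp, as we show in Section~\ref{sec:sharp}.

To compare the assumptions, take binary $y$ and $z$ that both covary with $x$. Condition \eqref{eq:old} asks that the \emph{vectors} $\Sxy$ and $\Sxz$ are not proportional. Condition \eqref{eq:new} asks only that the \emph{functions} $\eta$ and $\zeta$ are not proportional.

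Part (ii) also locates SPLINCE among all erasers. Its excess squared distortion is exactly $\E\|P_{\mathrm{SPLINCE}}\,x-g_1\|^2$. If $\zeta$ and $\eta$ are linear in $x$, then $g_1$ is linear and therefore coincides with SPLINCE. Whenever $g_1$ is not linear, SPLINCE is strictly suboptimal.

\subsection{Lifting linear guardedness to full guardedness}

The step from (ii) to (iii) does not involve the task. It applies to any linearly guarded representation, including the outputs of LEACE and SPLINCE. We state it with a weight, so that unbounded concepts are covered. Call a function $\ell=\ell(x)\in[1,\infty)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\phi^\T G^{-1}\phi\le\ell^2\quad\text{almost surely, where } G=\E[\phi\phi^\T/\ell].
\end{equation}
If $L<\infty$, the constant $\ell=L$ is admissible, because then $G=I/L$. In every case $\ell=c\|\phi\|$ is admissible, where $1/c\in(0,1]$ is the least eigenvalue of $\E[\phi\phi^\T/\|\phi\|]$.

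\begin{theorem}[Lifting]\label{thm:lift}
Let $g=g(x)$ be a centered, linearly guarded random vector of any dimension. Let $\ell$ be admissible, with $\E[\ell\|g\|^2]<\infty$. Then there is a fully guarded eraser $r$ such that
\[
\E[r\mid x]=g\qquad\text{and}\qquad\Var(r)\preceq\E[\ell\,gg^\T].
\]
In particular, if $L<\infty$, one can achieve $\Var(r)\preceq L\Var(g)$.
\end{theorem}

The proof is in Appendix~\ref{app:lift}. Conversely, the conditional mean of a fully guarded eraser is always linearly guarded. For a categorical concept, the linearly guarded maps are therefore \emph{exactly} the conditional means of erasers that are independent of the concept. Because $r-g$ has mean zero given $x$, the lift keeps the covariance of $g$ with every task, including tasks that are unknown when the eraser is built.

The variance bound also gives a guarantee on the main-task loss after re-training a linear head. For scalar $y$, let
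\[
\mathcal G(r)=\Var(y)-\min_\theta\Var(y-\theta^\T r)
\]
be the variance that this head explains.

\begin{corollary}\label{cor:task}
Let $y$ be scalar and $L<\infty$. The lift of $g$ with $\ell=L$ satisfies $\mathcal G(r)\ge\mathcal G(g)/L$. Moreover,
\[
V/L\ \le\ \sup_{r\ \text{fully guarded}}\Var\big(\E[y\mid r]\big)\ \le\ V,
\]
and both bounds are attained for suitable distributions.
\end{corollary}

The upper bound is essentially that of \citet{zhao}. The proof is in Appendix~\ref{app:rest}.

\subsection{When is the factor $L$ necessary?}\label{sec:sharp}

We now construct two distributions with the same second moments and the same leverage. Full guardedness costs nothing extra in the first. In the second it costs exactly what Theorem~\ref{thm:main} allows.

Let $J$ be a class label with at least two classes and proportions $0<\pi_1\le\pi_2\le\cdots$, and let $z$ be its one-hot encoding. Let $u\in\R^d$ be bounded, centered and independent of $J$. Let $v$ be a bounded, centered function of $u$ with $\Var(v)$ invertible. Put
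\[
x=a_J+su,\qquad y=b_J+sv,\qquad
s=\begin{cases}1&\text{in model A},\\ \one\{J=1\}/\sqrt{\pi_1}&\text{in model B}.\end{cases}
\]
The vectors $b_j$ are arbitrary. The vectors $a_j$ satisfy $\sum_j\pi_ja_j=0$ and are such that $x$ determines $J$ in both models, which holds if they are far enough apart.

\begin{theorem}[Sharpness]\label{thm:sharp}
Models A and B both satisfy \eqref{eq:new}, have $L=1/\pi_1$, and have the same matrices $D_t$.
\begin{enumerate}
\item[(i)] In model A, $g_1$ is fully guarded, so the bound $D_1$ is attained.
\item[(ii)] In model B, every fully guarded, covariance preserving eraser has $D(r)\succeq D_L$. Also, every fully guarded eraser with $\E[r\mid x]=x_\perp$ has $\Var(r)\succeq L\Var(x_\perp)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Since $L\ge\E\|\phi\|^2=k$, either $L=1$ and there is nothing to erase, or $L\ge2$. Theorem~\ref{thm:sharp} thus covers every nontrivial finite value of $L$. It also holds for concepts that $x$ does not determine. Indeed, passing $J$ through a noisy channel with an invertible transition matrix changes neither $\phi$ nor the set of fully guarded erasers.

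\subsection{Explicit erasers}

The proof of Theorem~\ref{thm:lift} is not constructive. The following two lifts can be sampled directly. Each takes a centered, square-integrable, linearly guarded $g$.

\begin{proposition}\label{prop:explicit}
\begin{enumerate}
\item[(i)] Let $1<L<\infty$. With probability $1/L$ put $x'=x$. Otherwise draw $x'$ with density $(L-\phi(x)^\T\phi(x'))/(L-1)$ relative to the law of $x$. Then $r=L\,g(x')$ is fully guarded, $\E[r\mid x]=g(x)$ and $\Var(r)=L^2\Var(g)$. Under \eqref{eq:new}, the choice $g=g_{L^2}$ makes $r$ covariance preserving with $D(r)=D_{L^2}$.
\item[(ii)] Suppose that $z$ is the one-hot encoding of a class $J$ determined by $x$. Draw $x^{(j)}$ independently from each class $j$. Then $r=g(x)+\sum_{j\ne J}g(x^{(j)})$ is fully guarded, $\E[r\mid x]=g(x)$ and $\Var(r)\preceq L\Var(g)$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:rest} for the proof. Theorem~\ref{thm:lift} achieves the constant of (ii) in the generality of (i).

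\section{Examples}

We compare the erasers on two distributions for which everything can be computed exactly. Distortion is reported as $\tr D(r)=\E\|r-x\|^2$.

\subsection{Nearly aligned task and concept}\label{sec:ex1}

\textbf{Set-up}: let $z=\pm1$ be balanced, let $s=\sqrt2\,\one\{z=1\}$, and let $u_0$ be independent of $z$ and uniform on $[-\sqrt3,\sqrt3]$. For $\varepsilon\ge0$ put
\[
x=(z,\ su_0)^\T,\qquad y=z+s\Big(\varepsilon u_0+\operatorname{sign}\big(|u_0|-\tfrac{\sqrt3}{2}\big)\Big).
\]
This is an instance of model B with $L=2$. We have $\Sxx=I$, $\Sxz=(1,0)^\T$, $\Sxy=(1,\varepsilon)^\T$, $x_\perp=(0,x_2)^\T$, $V=1+\varepsilon^2$ and $B_t=(1,\varepsilon-\varepsilon/t)^\T$.

\textbf{Results}: for $\varepsilon>0$ the two constraints force $P_{\mathrm{SPLINCE}}\,x=(x_2/\varepsilon,\ x_2)^\T$. Almost surely, this output is nonzero exactly when $z=1$, so it reveals the concept. Table~\ref{tab:ex} lists the distortions. By Theorem~\ref{thm:sharp}, the last row is the exact optimum under independence. As $\varepsilon\to0$, complete removal is cheaper than SPLINCE by an unbounded factor.

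\begin{table}[h]
\centering
\caption{Distortion of three covariance preserving erasers.}\label{tab:ex}
\begin{tabular}{lllccc}
\toprule
Eraser&Guarantee&Distortion&$\varepsilon=1$&$\varepsilon=0.1$&$\varepsilon=0$\\
\midrule
SPLINCE&uncorrelated with $z$&$1+\varepsilon^{-2}$&2&101&infeasible\\
$g_1$&uncorrelated with $z$&$1+(1+\varepsilon^2)^{-1}$&1.5&1.99&2\\
$r^\star$&independent of $z$&$2+\frac32(1+\varepsilon^2)^{-1}$&2.75&3.49&3.5\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A concept that the embedding does not determine}\label{sec:ex2}

\textbf{Set-up}: let $x$ be uniform on $[-1,1]$, let $z\in\{0,1\}$ have $\Pr(z=1\mid x)=(1+x)/2$, and let $y=x+x^2$. Then $\phi=(1,\sqrt3x)^\T$, $L=4$, $x_\perp=0$, $\eta_\perp=x^2-\frac13$, $V=\frac4{45}$ and $\Sxy=\frac13$.

\textbf{Results}: LEACE returns the constant $0$ and SPLINCE does not exist. Equation \eqref{eq:gt} gives $g_1=\frac{15}4(x^2-\frac13)$, with $D_1=\frac{19}{12}$. By symmetry $\E[x\mid g_1]=0$, so $g_1$ is already independent of $z$. Here the worst-case bound $D_L=\frac{16}3$ is not tight.

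\section{Discussion and Limitations}

Our results concern the population. In practice $\zeta$ and $\eta$ must be estimated, and an error in $\zeta$ leaves some dependence on the concept. We give no finite-sample analysis and report no experiments on trained networks.

Under linear guardedness, $g_1$ is optimal for every distribution. Under full guardedness, $D_L$ is optimal in the worst case, and a particular distribution may allow much less distortion, as in Section~\ref{sec:ex2}. The noise added by the lift can be as large as the embedding itself, or larger, which matters if later layers are frozen. We also do not know an efficient algorithm that attains the factor $L$ in general. The general sampler in Proposition~\ref{prop:explicit} pays $L^2$.

Finally, independence from $z$ does not prevent an observer who also knows $y$ from learning about $z$. \citet{he} show that this conflict is unavoidable for useful representations when binary task and concept labels are associated. Which guarantee is appropriate depends on the application.

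\section{Conclusion}

The two constraints of SPLINCE can be met exactly when $\ker V\subseteq\ker\Sxy$, and $g_1$ is then the least distorting way to meet them. The same condition already permits full guardedness, which for a categorical concept is independence. The worst-case distortion of this stronger guarantee follows from the formula for the weaker one by replacing $t=1$ with $t=L$. The main open problems are to compute the sharp lift efficiently and to learn it from samples.

\begin{thebibliography}{99}\small

\bibitem[Bansal(2019)]{bansal} N.~Bansal. On a generalization of iterated and randomized rounding. \emph{STOC}, 2019.

\bibitem[Basu Roy Chowdhury et~al.(2025)]{chowdhury} S.~Basu Roy Chowdhury et al. Fundamental limits of perfect concept erasure. \emph{AISTATS}, 2025.

\bibitem[Bayer and Teichmann(2006)]{bayer} C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.}, 134, 2006.

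\bibitem[Belrose et~al.(2023)]{belrose} N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff and S.~Biderman. LEACE: Perfect linear concept erasure in closed form. \emph{NeurIPS}, 2023. arXiv:2306.03819.

\bibitem[Calmon et~al.(2017)]{calmon} F.~P. Calmon, A.~Makhdoumi, M.~M\'edard, M.~Varia, M.~Christiansen and K.~R. Duffy. Principal inertia components and applications. \emph{IEEE Trans. Inf. Theory}, 63, 2017.

\bibitem[Chzhen et~al.(2020)]{chzhen} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto and M.~Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.

\bibitem[Cohen and Peng(2015)]{cohen} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.

\bibitem[Deville and Till\'e(2004)]{deville} J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91, 2004.

\bibitem[Divol and Gaucher(2024)]{divol} V.~Divol and S.~Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

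\bibitem[Duchi et~al.(2018)]{duchi} J.~C. Duchi, M.~I. Jordan and M.~J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

\bibitem[Dvoretzky et~al.(1951)]{dww} A.~Dvoretzky, A.~Wald and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1, 1951.

\bibitem[Gaintseva et~al.(2026)]{gaintseva} T.~Gaintseva, A.~Stepanov, Z.~Liu, M.~Benning, G.~Slabaugh, J.~Deng and I.~Elezi. MidSteer: Optimal affine framework for steering generative models. arXiv:2605.05220, 2026.

\bibitem[Generali Lince et~al.(2026)]{lince} M.~Generali Lince, V.~Divol, R.~Flamary, S.~Gaucher and P.~Loiseau. Geometry of relaxed fair regression: A unified framework for aware and unaware settings. arXiv:2605.28233, 2026.

\bibitem[He et~al.(2026)]{he} H.~He, F.~Li, D.~Ji and J.~He. Erasing the wrong thing: Conditional attribute leakage and concept erasure in shared foundation-model embeddings. arXiv:2611.25640, 2026.

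\bibitem[Holstege et~al.(2025)]{holstege} F.~Holstege, S.~Ravfogel and B.~Wouters. Preserving task-relevant information under linear concept removal. \emph{NeurIPS}, 2025. arXiv:2506.10703.

\bibitem[Le Gouic et~al.(2020)]{legouic} T.~Le Gouic, J.-M. Loubes and P.~Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

\bibitem[Lee and Sidford(2019)]{lee} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.

\bibitem[Lewis(1978)]{lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.

\bibitem[Rassouli and G\"und\"uz(2021)]{rassouli} B.~Rassouli and D.~G\"und\"uz. On perfect privacy. \emph{IEEE J. Sel. Areas Inf. Theory}, 2, 2021.

\bibitem[Richter(1957)]{richter} H.~Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVFM}, 3, 1957.

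\bibitem[Saillenfest(2026)]{saillenfest} A.~Saillenfest. MUtE: A dual framework for concept erasure and counterfactual interventions. arXiv:2609.11253, 2026.

\bibitem[Samanta et~al.(2026)]{samanta} A.~Samanta, M.~P. Singh and D.~Chaudhuri. Hidden not deleted: How networks suppress entangled features. arXiv:2609.27593, 2026.

\bibitem[Simai et~al.(2026)]{simai} I.~Simai, S.~Ravfogel and U.~Shaham. Principled nonlinear concept erasure and steering. arXiv:2610.32516, 2026.

\bibitem[Warner(1965)]{warner} S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.}, 60, 1965.

\bibitem[Wei et~al.(2023)]{wei} S.~Wei, J.~Liu, B.~Li and H.~Zha. Mean parity fair regression in RKHS. \emph{AISTATS}, 2023.

\bibitem[Zhao et~al.(2022)]{zhao} H.~Zhao, C.~Dan, B.~Aragam, T.~S. Jaakkola, G.~J. Gordon and P.~Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. \emph{JMLR}, 23, 2022.

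\end{thebibliography}

\appendix

\section{Proofs of theorems}

The seed of an eraser $r$ is independent of $(x,y,z)$. Conditioning on $(x,\omega)$ therefore gives
\[
\Cov(r,z)=\E[r\zeta^\T],\qquad\Cov(r,y)=\E[r\eta^\T],\qquad\E[z\mid r]-\E[z]=\E[\zeta\mid r].
\]
Hence $r$ is fully guarded if and only if $\E[\phi\mid r]=\E[\phi]$, and a centered $r$ is linearly guarded if and only if $\E[r\phi^\T]=0$. We use these facts throughout.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Theorem~\ref{thm:lift}, whose proof in Appendix~\ref{app:lift} does not depend on this section.

\paragraph{Step 1: necessity of \eqref{eq:new}.}
Let $c\in\ker V$. Then $c^\T\eta_\perp=0$ almost surely. As $\eta$ is centered, $c^\T\eta=a^\T\zeta$ for some vector $a$. If $r$ is linearly guarded and covariance preserving, then
\[
\Sxy c=\E[r\eta^\T]c=\E[r\zeta^\T]a=0 .
\]
So \eqref{eq:new} is necessary. The same relation gives $\Sxy c=\Sxz a$. Under \eqref{eq:old} this vector is zero, so \eqref{eq:old} implies \eqref{eq:new}.

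\paragraph{Step 2: the maps $g_t$.}
Assume \eqref{eq:new}. Since $\E[g_t\phi^\T]=0$, the map $g_t$ is centered and linearly guarded. The matrix $\Cov(x_\perp,y)=\E[x_\perp\eta_\perp^\T]$ vanishes on $\ker V$, and so does $\Sxy$. Thus $B_tV^+V=B_t$. Using $\Cov(\eta_\perp,y)=V$, we get
\[
\Cov(g_t,y)=\tfrac1t\Cov(x_\perp,y)+B_t=\Sxy .
\]
Next, $\E[g_tx^\T]=\E[g_tx_\perp^\T]$. Completing the square gives
\begin{equation}\label{eq:square}
\Sxx-\E[g_tx^\T]-\E[xg_t^\T]+t\Var(g_t)
=\Sxx-\tfrac1t\Var(x_\perp)+t\Var\big(g_t-\tfrac1tx_\perp\big)=D_t .
\end{equation}
In particular $D(g_1)=D_1$.

\paragraph{Step 3: part (ii).}
Let $r$ be linearly guarded and covariance preserving, and put $e=r-g_1$. Then $\E[e\zeta^\T]=0$ and $\E[e\eta^\T]=0$. Because $x$ and $\eta$ are centered, $g_1-x=-\Pi x+B_1V^+\eta_\perp$ is a linear function of $(\zeta,\eta)$. Hence $\E[e(g_1-x)^\T]=0$, and $D(r)=D_1+\E[ee^\T]$.

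\paragraph{Step 4: part (iii).}
Let $r^\star$ be the lift of $g_L$ from Theorem~\ref{thm:lift} with $\ell=L$. From $\E[r^\star\mid x]=g_L$ we obtain $\Cov(r^\star,y)=\Sxy$ and $\E[r^\star x^\T]=\E[g_Lx^\T]$. Also $r^\star$ is centered and $\Var(r^\star)\preceq L\Var(g_L)$. Equation \eqref{eq:square} now gives $D(r^\star)\preceq D_L$. The lower bound follows from (ii).

\paragraph{Step 5: completing part (i).}
It remains to find a fully guarded, covariance preserving eraser under \eqref{eq:new} when $L=\infty$. Consider the linear map $f\mapsto(\E[f\phi],\E[f\eta])$ on square-integrable scalar functions of $x$. Its image is finite dimensional. The image of the bounded functions is a dense subspace of it, and hence all of it. So there is a bounded $g$ with $\E[g\phi^\T]=\E[g_1\phi^\T]=0$ and $\E[g\eta^\T]=\E[g_1\eta^\T]=\Sxy$. The admissible weight $\ell=c\|\phi\|$ is integrable, so Theorem~\ref{thm:lift} applies to $g$ and gives the eraser.

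\paragraph{Step 6: part (iv).}
We first make $r$ finitely valued. Let $\mathcal F_N$ be increasing finite $\sigma$-fields that generate $\sigma(r)$. Put
\[
r_N=\E[r\mid\mathcal F_N],\qquad\eta_N=\E[\eta\mid\mathcal F_N],\qquad\eta_\infty=\E[\eta\mid r],
\]
and let $V_N=\Var(\eta_N)$ and $V_\infty=\Var(\eta_\infty)$. By martingale convergence, $r_N\to r$ and $\eta_N\to\eta_\infty$ in $L^2$. As $V_N\preceq V_\infty$ and $V_N\to V_\infty$, these matrices have the same kernel for large $N$, and $V_N^+\to V_\infty^+$. The matrix
\[
E_N=\Sxy-\Cov(r_N,y)=\E[(r-r_N)\eta_\infty^\T]
\]
tends to zero and vanishes on $\ker V_\infty$. Since $\Cov(\eta_N,y)=V_N$, the eraser $r_N'=r_N+E_NV_N^+\eta_N$ is covariance preserving for large $N$. It is a function of $r$, so it is fully guarded, and it tends to $r$ in $L^2$. Fix a large $N$ with $D(r_N')\preceq D(r)+\varepsilon I$. Let $\rho_1,\dots,\rho_n$ be the distinct values of $r_N'$, and let $p_i(x)=\Pr(r_N'=\rho_i\mid x)$.

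We now use the theorem of \citet{dww}. It states that if $x$ has no atoms, $f(x)$ is an integrable random vector, and $p_1,\dots,p_n\ge0$ are measurable with sum $1$, then some measurable partition $A_1,\dots,A_n$ satisfies $\E[f\one\{x\in A_i\}]=\E[fp_i]$ for all $i$. Apply it to $f=(\phi,x,\eta)$ and send $A_i$ to $\rho_i$. The resulting map has the same law as $r_N'$, and $\phi$, $x$ and $\eta$ have the same conditional means given its value. It is therefore fully guarded and covariance preserving, with distortion $D(r_N')$. \qed

\subsection{Proof of Theorem~\ref{thm:lift}}\label{app:lift}

When $x$ takes finitely many values, an eraser can be described by the posterior of $x$ given its output. Full guardedness confines that posterior to a polytope. The more widely the posterior varies, the less noise is needed. We first prove the required statement about polytopes.

Let $H\subseteq\R^n$ be a subspace that contains the all-ones vector $\one$. For $m\in[0,\infty)^n$ define the p.s.d.\ matrix $C(m)$ by
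\[
f^\T C(m)f=\min_{h\in H}\sum_im_i(f_i-h_i)^2 .
\]
For fixed $f$ this is an infimum of linear functions of $m$ with nonnegative coefficients. It is therefore upper semicontinuous and nondecreasing in $m$. Let $\Lambda=\diag(\sqrt{m_1},\dots,\sqrt{m_n})$, let $P$ be the orthogonal projection onto $\Lambda H$, and let $Q=I-P$. Then
\begin{equation}\label{eq:C}
C(m)=\Lambda Q\Lambda,\qquad m_i-C(m)_{ii}=m_iP_{ii}.
\end{equation}
We write $\circ$ for the entrywise product.

\begin{lemma}\label{lem:polytope}
Let $\mu\in\R^n$ be a probability vector, and let $\mathcal P=\{\lambda\in[0,\infty)^n:\lambda-\mu\perp H\}$. Suppose that $m\in[0,\infty)^n$ satisfies
\[
m_i\le\mu_i^2+C(m)_{ii}\qquad\text{for all } i.
\]
Then there is a finitely valued random vector $\lambda\in\mathcal P$ with $\E[\lambda]=\mu$ and $\Var(\lambda)\succeq C(m)$.
\end{lemma}

When equality holds in the hypothesis and $\mu$ is positive, the numbers $\mu_i^2/m_i$ are the $\ell_1$ Lewis weights of the subspace $\diag(\mu)H$. We need no prior result about these weights. The proof rests on the following local statement.

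\begin{lemma}\label{lem:local}
Let $\nu,m\in(0,\infty)^n$ satisfy $C(m)\ne0$ and
\begin{equation}\label{eq:lewis}
m_i=\nu_i^2+C(m)_{ii}\qquad\text{for all } i.
\end{equation}
Then there are finitely many smooth curves $\tau\mapsto(\nu^j(\tau),m^j(\tau))$, defined near $\tau=0$ and equal to $(\nu,m)$ at $\tau=0$, along which \eqref{eq:lewis} holds and $\nu^j(\tau)-\nu\perp H$, such that
\[
\big[C(m)+\nu\nu^\T\big]_2\succeq0,\qquad\big[\one^\T m\big]_2\ge0,\qquad\big[\|\nu\|^2\big]_2>0 .
\]
Here $[\,\cdot\,]_2$ is the sum over $j$ of the coefficients of $\tau^2$ along the curves.
\end{lemma}

\begin{proof}
Let $\Lambda,P,Q$ be as above at the given $m$, so that $Q\neq0$. By \eqref{eq:C} and \eqref{eq:lewis}, $\sigma_i:=P_{ii}=\nu_i^2/m_i>0$. Put
\[
S=\diag(\sigma),\qquad R=Q\circ Q,\qquad T=Q\circ P .
\]
Then $R+T=Q\circ I=I-S$, that is, $I-R=S+T$. The entries of $R$ are nonnegative and its $i$th row sums to $Q_{ii}=1-\sigma_i<1$. Hence $(I-R)^{-1}=\sum_{l\ge0}R^l$ exists and has nonnegative entries.

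\emph{Expanding $C$.} Let $\delta\in\R^n$ be small and $\Delta=\diag(\delta)$. Let the columns of $U$ be an orthonormal basis of $\Lambda H$, and put $q=Q\Lambda f$. Since $U^\T q=0$,
\begin{align*}
f^\T C\big(m\circ(\one+\delta)\big)f&=\min_\theta\,(q-U\theta)^\T(I+\Delta)(q-U\theta)\\
&=q^\T(I+\Delta)q-q^\T\Delta U(I+U^\T\Delta U)^{-1}U^\T\Delta q .
\end{align*}
So $C$ is smooth near $m$. Using $\Delta P\Delta=P\circ\delta\delta^\T$, we find
\begin{equation}\label{eq:expand}
C\big(m\circ(\one+\delta)\big)=\Lambda Q\big(I+\Delta-P\circ\delta\delta^\T\big)Q\Lambda+O(\|\delta\|^3).
\end{equation}

\emph{One curve for each direction.} Take $\xi$ with $Q\xi=\xi$, and put $\nu(\tau)=\nu+\tau\Lambda\xi$. Then $\nu(\tau)-\nu\perp H$, because $\xi\perp\Lambda H$. We look for $m(\tau)=m\circ(\one+\delta(\tau))$ solving \eqref{eq:lewis}. Divide the $i$th equation by $m_i$, and use \eqref{eq:expand} and $\sigma_i+Q_{ii}=1$. The equations become
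\[
\big((I-R)\delta\big)_i=2\tau\sqrt{\sigma_i}\,\xi_i+\tau^2\xi_i^2-\big(Q(P\circ\delta\delta^\T)Q\big)_{ii}+O(\|\delta\|^3).
\]
Since $I-R$ is invertible, the implicit function theorem gives a smooth solution $\delta(\tau)=\tau a+\tau^2c+O(\tau^3)$. Define
\[
K=2(I-R)^{-1}S^{1/2},\qquad\Psi(\Gamma)=Q\big(P\circ(K\Gamma K^\T)\big)Q,\qquad Z=\xi\xi^\T-\Psi(\xi\xi^\T).
\]
Comparing coefficients gives
\begin{equation}\label{eq:ac}
a=K\xi,\qquad c=(I-R)^{-1}(Z_{11},\dots,Z_{nn})^\T .
\end{equation}
By \eqref{eq:expand}, the coefficient of $\tau^2$ in $C(m(\tau))+\nu(\tau)\nu(\tau)^\T$ is
\begin{equation}\label{eq:second}
\Lambda\big(Z+Q\diag(c)Q\big)\Lambda .
\end{equation}
The coefficients of $\tau^2$ in $\one^\T m(\tau)$ and $\|\nu(\tau)\|^2$ are $m^\T c$ and $\|\Lambda\xi\|^2$.

\emph{The map $\Psi$ does not increase the trace.} The map $\Psi$ is linear, and it preserves positive semidefiniteness by the Schur product theorem. With $a=K\xi$,
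\[
\tr\Psi(\xi\xi^\T)=\sum_{i,l}Q_{il}P_{il}a_ia_l=a^\T Ta .
\]
From $(S+T)a=2S^{1/2}\xi$ we get $a^\T Ta=2a^\T S^{1/2}\xi-a^\T Sa$. Therefore
\begin{equation}\label{eq:trace}
\|\xi\|^2-\tr\Psi(\xi\xi^\T)=\|\xi-S^{1/2}a\|^2\ge0 .
\end{equation}

\emph{Choosing the directions.} The set $\{\Gamma\succeq0:\ Q\Gamma Q=\Gamma,\ \tr\Gamma=1\}$ is nonempty, compact and convex. The continuous map $\Gamma\mapsto(\Gamma+\Psi(\Gamma))/(1+\tr\Psi(\Gamma))$ sends it into itself. By Brouwer's theorem it has a fixed point $\Gamma$, and then $\Psi(\Gamma)=\gamma\Gamma$ with $\gamma=\tr\Psi(\Gamma)$. Write $\Gamma=\sum_j\xi^j(\xi^j)^\T$ with $Q\xi^j=\xi^j$. Summing \eqref{eq:trace} over $j$ shows that $\gamma\le1$.

Take the curves with directions $\xi^j$, and let $Z^j$ and $c^j$ be the corresponding quantities. Then
\[
\sum_jZ^j=(1-\gamma)\Gamma\succeq0 .
\]
The diagonal of this matrix is nonnegative, so $\sum_jc^j$ has nonnegative entries by \eqref{eq:ac}. Summing \eqref{eq:second} over $j$ gives the first claim. The other two follow from $m^\T\sum_jc^j\ge0$ and $\sum_j\|\Lambda\xi^j\|^2=\tr(\Lambda\Gamma\Lambda)>0$.
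\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
Since $\one\in H$, the polytope $\mathcal P$ consists of probability vectors. The set
\[
\mathcal S=\operatorname{conv}\{(\lambda,\lambda\lambda^\T):\lambda\in\mathcal P\}-\{(0,N):N\succeq0\}
\]
is convex. It is closed, as the sum of a compact set and a closed cone. The lemma asserts that $(\mu,\,C(m)+\mu\mu^\T)\in\mathcal S$.

Suppose not. By strict separation there are a symmetric matrix $A$, a vector $b$ and a scalar $\beta$ such that $(w,X)\mapsto\tr(AX)-b^\T w$ is at most $\beta$ on $\mathcal S$ and exceeds $\beta$ at this point. The cone in the definition of $\mathcal S$ forces $A\succeq0$. Replacing $b$ by $b+\beta\one$, we may take $\beta=0$. Thus
\begin{equation}\label{eq:sep}
\lambda^\T A\lambda-b^\T\lambda\le0\ \text{ on }\mathcal P,\qquad\alpha:=\tr\big(A(C(m)+\mu\mu^\T)\big)-b^\T\mu>0 .
\end{equation}

\emph{A compact domain.} Let
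\[
\mathcal K=\big\{(\nu,\tilde m)\in\mathcal P\times[0,\infty)^n:\ \tilde m_i\le\nu_i^2+C(\tilde m)_{ii}\text{ for all } i\big\}.
\]
This set contains $(\mu,m)$, and it is closed by upper semicontinuity. Let $(\nu,\tilde m)\in\mathcal K$ with $\tilde m\neq0$, and let $P$ be the projection associated with $\tilde m$. Its range contains the vector $(\sqrt{\tilde m_i})_i$, so $P_{ii}\ge\tilde m_i/\one^\T\tilde m$. By \eqref{eq:C} we have $\tilde m_iP_{ii}\le\nu_i^2$, and hence $\tilde m_i\le\nu_i\sqrt{\one^\T\tilde m}$. Summing over $i$ gives
\begin{equation}\label{eq:bounded}
\one^\T\tilde m\le1,\qquad\text{and then}\qquad\tilde m_i\le\nu_i .
\end{equation}
These bounds also hold for $\tilde m=0$. So $\mathcal K$ is compact.

\emph{A maximum principle.} Fix $0<\varepsilon<\alpha/2$ and consider
\[
F(\nu,\tilde m)=\tr\big(A(C(\tilde m)+\nu\nu^\T)\big)-b^\T\nu+\varepsilon\big(\|\nu\|^2+\one^\T\tilde m\big).
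\]
Since $A\succeq0$, the function $F$ is upper semicontinuous and strictly increasing in each $\tilde m_i$. Let $(\nu,\tilde m)$ maximize it over $\mathcal K$. The maximum is at least $F(\mu,m)\ge\alpha$.

Every inequality defining $\mathcal K$ is tight at the maximizer. If the $i$th were slack, we could raise $\tilde m_i$ slightly. By monotonicity of $C$ this would keep all the inequalities and increase $F$. So \eqref{eq:lewis} holds for $(\nu,\tilde m)$. Together with \eqref{eq:bounded}, this shows that $\nu$ and $\tilde m$ have the same support $\mathcal I$.

Suppose that $C(\tilde m)\ne0$. For weights supported on $\mathcal I$, the matrix $C$ is the one defined by the restriction of $H$ to $\mathcal I$, padded with zeros. Apply Lemma~\ref{lem:local} in the coordinates $\mathcal I$, and extend the curves by zero. For small $|\tau|$ they lie in $\mathcal K$. The curves $\nu^j(\tau)$ constructed there are affine in $\tau$, so $[b^\T\nu]_2=0$. The three conclusions of the lemma then give $[F]_2>0$. But $F$ has a maximum at $\tau=0$ along each curve, so $[F]_2\le0$. This is a contradiction.

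Hence $C(\tilde m)=0$. By \eqref{eq:sep} and \eqref{eq:bounded},
\[
F(\nu,\tilde m)\le\nu^\T A\nu-b^\T\nu+2\varepsilon\le2\varepsilon<\alpha,
\]
which is again a contradiction. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Put $w=(\phi,\ell,g)$. It suffices to construct a joint law of $(w,r)$, with the given marginal for $w$, such that
\begin{equation}\label{eq:goal}
\E[r\mid w]=g,\qquad\E[\phi\mid r]=\E[\phi],\qquad\E[rr^\T]\preceq\E[\ell gg^\T].
\end{equation}
The eraser then draws $r$ from its conditional law given $w=w(x)$.

\paragraph{Step 1: finitely many values.}
Suppose that $w$ takes the values $(\phi^i,\ell_i,g^i)$ with probabilities $\mu_i>0$, for $i=1,\dots,n$. Put
\[
H=\{(\theta^\T\phi^i)_{i\le n}:\theta\in\R^k\},\qquad m_i=\mu_i/\ell_i .
\]
The first coordinate of $\phi$ is $1$, so $\one\in H$. Also $\sum_im_i\phi^i(\phi^i)^\T=G$, so $P_{ii}=m_i(\phi^i)^\T G^{-1}\phi^i$. By \eqref{eq:C} and \eqref{eq:adm},
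\[
m_i-C(m)_{ii}=m_i^2(\phi^i)^\T G^{-1}\phi^i\le m_i^2\ell_i^2=\mu_i^2 .
\]
Lemma~\ref{lem:polytope} gives a random $\lambda\in\mathcal P$ with mean $\mu$ and covariance $\Omega\succeq C(m)$. We have $H\subseteq\ker\Omega$ by the definition of $\mathcal P$. We have $\ker\Omega\subseteq\ker C(m)=H$ because $m$ is positive. So the range of $\Omega$ is $H^\perp$.

Let $Y$ be the matrix with rows $\mu_i(g^i)^\T$. Its columns lie in $H^\perp$, since $\E[g\phi^\T]=0$. Draw $\lambda$, then draw an index $\iota$ with $\Pr(\iota=i\mid\lambda)=\lambda_i$, and set
\[
w=(\phi^\iota,\ell_\iota,g^\iota),\qquad r=Y^\T\Omega^+(\lambda-\mu).
\]
The index $\iota$ has law $\mu$. Since $\lambda-\mu\perp H$, we have $\E[\phi^\iota\mid\lambda]=\sum_i\lambda_i\phi^i=\E[\phi]$. As $r$ is a function of $\lambda$, the second condition in \eqref{eq:goal} follows. For the first, let $e_i$ be the $i$th unit vector. Then
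\[
\E[r\one\{\iota=i\}]=\E[r\lambda_i]=Y^\T\Omega^+\Omega e_i=Y^\T e_i=\mu_ig^i .
\]

For the third, fix a vector $a$ and put $p=Ya$ and $f=\Omega^+p$. Let $h\in H$ attain the minimum that defines $f^\T C(m)f$. Since $p\perp h$ and $\Omega\succeq C(m)$,
\begin{align*}
\E[(a^\T r)^2]=p^\T\Omega^+p&=2p^\T f-f^\T\Omega f\\
&\le\sum_i\big(2p_i(f_i-h_i)-m_i(f_i-h_i)^2\big)\\
&\le\sum_i\frac{p_i^2}{m_i}=\sum_i\mu_i\ell_i(a^\T g^i)^2 .
\end{align*}
This proves \eqref{eq:goal} in the finite case.

\paragraph{Step 2: the general case.}
We use Richter's theorem \citep{richter,bayer}. Given a probability measure, a measurable set of full measure and finitely many integrable functions, it provides a probability measure on finitely many points of that set under which those functions have the same integrals.

For each $N$, partition the ball of radius $N$ in the space of $w$ into finitely many Borel cells of diameter at most $1/N$, and add the complement of the ball as one more cell. Apply Richter's theorem to the conditional law of $w$ in each cell of positive probability. Use only points of the cell at which $\phi_1=1$, $\ell\ge1$ and $\phi^\T G^{-1}\phi\le\ell^2$, and match the integrals of
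\[
\phi\phi^\T,\qquad\phi\phi^\T/\ell,\qquad g\phi^\T,\qquad\ell gg^\T .
\]
Recombining the cells with their probabilities gives a finitely valued $w_N=(\phi_{(N)},\ell_{(N)},g_{(N)})$ that converges to $w$ in law. It has the same $\E[\phi]$, the same $G$ and the same $\E[\ell gg^\T]$ as $w$, and it satisfies the hypotheses of Step 1. Let $(w_N,r_N)$ be the pair constructed there.

The second moments of $\phi_{(N)}$, $g_{(N)}$ and $r_N$ are bounded uniformly in $N$. So these sequences are uniformly integrable, and $(w_N,r_N)$ is tight. Pass to a subsequence that converges in law to some $(w,r)$. For bounded continuous functions $f_1$ and $f_2$, the identities
\[
\E\big[(r_N-g_{(N)})f_1(w_N)\big]=0,\qquad\E\big[(\phi_{(N)}-\E[\phi])f_2(r_N)\big]=0
\]
pass to the limit by uniform integrability. This gives the first two conditions in \eqref{eq:goal}. The third follows from $\E[(a^\T r)^2]\le\liminf_N\E[(a^\T r_N)^2]$ for every $a$.
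\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In both models $J$, $su$ and $sv$ are functions of $x$. Hence the coordinates of $\phi$ span the functions of $J$, $\Pi$ is conditional expectation given $J$, and $\|\phi\|^2=1/\pi_J$. It follows that $L=1/\pi_1$, $x_\perp=su$ and $\eta_\perp=sv$. Since $\E[s^2]=1$, both models have
\begin{gather*}
\Var(x_\perp)=\Var(u),\qquad V=\Var(v),\qquad\Cov(x_\perp,y)=\Cov(u,v),\\
\Sxx=\Var(a_J)+\Var(u),\qquad\Sxy=\Cov(a_J,b_J)+\Cov(u,v).
\end{gather*}
So they share the matrices $D_t$, and \eqref{eq:new} holds because $V$ is invertible.

In model A, $g_1$ is a function of $u$ and is therefore independent of $J$. This proves (i).

In model B, let $r$ be independent of $J$, and write $\E_1$ for expectation given $J=1$. Then
\[
\E[rr^\T]=\E_1[rr^\T],\qquad\E[rx^\T]=\sqrt{\pi_1}\,\E_1[ru^\T],\qquad\Cov(r,y)=\sqrt{\pi_1}\,\E_1[rv^\T].
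\]
With $e=r-\sqrt{\pi_1}\,u$, the first two identities give
\[
D(r)=\Sxx-\pi_1\Var(u)+\E_1[ee^\T].
\]
If $r$ is covariance preserving, the third gives
\[
\E_1[ev^\T]=\pi_1^{-1/2}\big(\Sxy-\pi_1\Cov(u,v)\big)=\sqrt L\,B_L .
\]
Regressing $e$ on $v$ under $\E_1$ yields $\E_1[ee^\T]\succeq L\,B_LV^{-1}B_L^\T$. Hence $D(r)\succeq D_L$.

If instead $\E[r\mid x]=x_\perp$, then $r$ is centered. The event $\{J=1\}$ is determined by $x$, so Jensen's inequality gives $\Var(r)=\E_1[rr^\T]\succeq\E_1[x_\perp x_\perp^\T]=L\Var(x_\perp)$. \qed

\subsection{Proofs of Corollary~\ref{cor:task} and Proposition~\ref{prop:explicit}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:task}]
Let $\theta$ be an optimal head for $g$, and use $\theta/L$ for $r$. Since $\Cov(r,y)=\Cov(g,y)$ and $\Var(r)\preceq L\Var(g)$,
\[
\mathcal G(r)\ge\tfrac2L\,\theta^\T\Cov(g,y)-\tfrac1L\,\theta^\T\Var(g)\theta=\mathcal G(g)/L .
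\]
For $g=\eta_\perp$ we have $\mathcal G(g)=V$, so its lift satisfies $\Var(\E[y\mid r])\ge\mathcal G(r)\ge V/L$. Every fully guarded $r$ has $\E[\Pi\eta\mid r]=0$. Thus $\E[y\mid r]-\E[y]=\E[\eta_\perp\mid r]$, whose variance is at most $V$.

In model A, $r=v$ attains $V$. In model B, for a fully guarded $r$, the variable $f=\E[y\mid r]-\E[y]$ is independent of $J$. So
\[
\Var(f)=\Cov(f,y)=\sqrt{\pi_1}\,\E_1[fv]\le\sqrt{\pi_1V\Var(f)},
\]
which gives $\Var(f)\le V/L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
(i) The stated density is nonnegative by the Cauchy--Schwarz inequality. It integrates to one because $\phi(x)^\T\E[\phi]=1$. For square-integrable $f$,
\[
\E[f(x')\mid x]=\E[f]+\tfrac1L(f-\Pi f)(x).
\]
Taking $f=g$ gives $\E[r\mid x]=g(x)$, and taking $f=\phi$ gives $\E[\phi(x')\mid x]=\E[\phi]$. The law of $(x,x')$ is $1/L$ times the diagonal coupling, plus the measure with density $1-\phi(x)^\T\phi(x')/L$ relative to the product law. It is therefore symmetric. Consequently $x'$ has the law of $x$, which gives the variance, and $\E[\phi(x)\mid x']=\E[\phi]$, which gives full guardedness. The last claim follows from $\Cov(g_t,y)=\Sxy$ and \eqref{eq:square} with $t=L^2$.

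(ii) A centered, linearly guarded $g$ has mean zero in every class, so $\E[r\mid x]=g(x)$. Given any value of $J$, the vector $r$ is a sum of independent copies of $g$, one from each class. Its conditional law therefore does not depend on $J$, and
\[
\Var(r)=\sum_j\Var(g\mid J=j)\preceq\frac1{\pi_{\min}}\sum_j\pi_j\Var(g\mid J=j)=L\Var(g).\qedhere
\]
\end{proof}

\end{document}
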